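# Inserting one more request into a dial-a-ride route

Claude

*Autonomous unpublished manuscript*

**Abstract**

Firat and Woeginger [Operations Research Letters 39, 2011] gave a linear time feasibility test for dial-a-ride routes with time windows, maximum wait times and maximum ride times. We ask how fast one more request can be inserted into a route with $n$ requests, if the old events keep their order and riding times obey the triangle inequality. We show that for vehicle capacity $Q$ this problem lies between dominance search in dimension $Q-4$ and dominance search in dimension $Q+4$. For every fixed $Q$, a cheapest feasible insertion can be found in $O(n\log^{Q+4}n)$ time. For arbitrary $Q$, all feasible insertions can be listed in $O(n^2)$ time. Under the Orthogonal Vectors hypothesis the exponent 2 is optimal even for deciding whether one exists.

*Keywords:* Dial-a-ride; request insertion; difference constraint system; dominance search; fine-grained complexity.

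## 1 Introduction

Dial-a-ride systems book their customers one at a time. When a request comes in, the dispatcher looks for two places in a route where its pickup and its delivery fit without breaking a promise to another customer. The same step is the basic move of many construction and improvement heuristics.

We use the model of Hunsaker & Savelsbergh [14], in the form given to it by Firat & Woeginger [9]. A *route* is a sequence of $m=2n+1$ events. Event 1 is the dispatch. The others form pairs $(i,j)$ with $i<j$, consisting of the pickup and the delivery of an item. A *schedule* assigns to event $i$ an arrival time, a service time and a departure time $A_i\le E_i\le D_i$ that satisfy the following constraints.

**Time windows:** $\alpha_i\le E_i\le\beta_i$ for every event.

**Riding times:** $A_{i+1}=D_i+\gamma_{i,i+1}$ for $i<m$, and $E_j-E_i\le\delta_{i,j}$ for every pair $(i,j)$.

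**Waiting times:** $D_i-A_i\le\omega_i$ for every event, where $\omega_i\ge0$ and $\omega_1=0$.

Items have positive integer sizes. A route is *feasible* if it has a schedule and its load never exceeds the capacity $Q$.

In the *insertion problem* we are given a route $R$ and a new request with pickup event $+$ and delivery event $-$. The request has its own size, windows, waiting bounds and ride time bound $\delta_{+,-}$. For $1\le p\le q\le m$, the insertion $(p,q)$ puts $+$ directly after event $p$ and $-$ directly after event $q$, with $+$ first if $p=q$. Its cost is the increase in total riding time. We want a cheapest insertion that gives a feasible route.

We make three remarks on the model. First, we assume throughout that the riding times $\gamma$ are non-negative and obey the triangle inequality; they need not be symmetric. Secondly, $R$ need not be feasible, since an additional stop also offers additional waiting time. Thirdly, looking up a riding time, an arithmetic operation, a comparison, and an operation on $O(\log n)$-bit words each take constant time.

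The feasibility test of [14] was repaired by Tang, Kong, Lau & Ip [18] in $O(n^2)$ time and by Haugland & Ho [13] in $O(n\log n)$ time. Firat & Woeginger [9] reached $O(n)$, which solves the insertion problem in $O(n^3)$ time. For a model without waiting bounds, Gschwind & Drexl [12] preprocess the route and then test each insertion in amortized constant time. This still leaves $\Theta(n^2)$ insertions to inspect. If there are only deadlines and capacities, a cheapest insertion can be found in linear time; see Tong et al. [19], and Gong, Zeng & Chen [11] for time-dependent riding times. We know of no earlier subquadratic algorithm under ride time bounds, and of no earlier lower bound.

**Contribution of this note.** We show that each seat of the vehicle corresponds to one dimension of a dominance problem. The starting point is a criterion that separates the effect of the pickup from that of the delivery (Section 3). It has the following consequences.

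- All feasible insertions can be listed in $O(n^2)$ time (Section 4).
- The insertion problem reduces to dominance search in dimension $Q+4$ (Section 5). This gives time $O(n\log^{Q+4}n)$ for fixed $Q$, and a polynomial improvement over $n^2$ whenever $Q=O(\log n)$.

Conversely, dominance search in dimension $Q-4$ reduces to the insertion problem (Section 6). This holds even on a line, and even if ride time bounds are proportional to distances as in [14]. Hence, under the Orthogonal Vectors hypothesis, the exponent tends to 2 as $Q/\log n$ grows. Unconditionally, algebraic computation trees need $\Omega(n\log n)$ time for capacity 6.

Range searching across small separators was used for graph distances by Cabello & Knauer [6]. Abboud, Vassilevska Williams & Wang [1] and Bringmann, Husfeldt & Magnusson [5] developed it into matching bounds for the diameter of graphs of small treewidth. We borrow this scheme, and also the pattern of the diameter lower bounds in [17, 1]. These results do not apply directly, because every insertion changes the underlying graph in two places.

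## 2 Preliminaries

Let $R$ be a sequence of events, some of which may be unpaired. *Leg* $i$ is the trip that follows event $i$. We write $\Gamma(i,j)$ for the riding time along the sequence from event $i$ to event $j$. The *slack* of a pair is $\sigma_{i,j}=\delta_{i,j}-\Gamma(i,j)$, and $R$ is *admissible* if no slack is negative. By the triangle inequality, inserting an event never increases a slack.

The graph $G(R)$ has the vertices $o,A_1,E_1,D_1,A_2,\dots,D_m,o'$, in this order from left to right. Both $o$ and $o'$ stand for time 0. An arc $u\to v$ of weight $w$ encodes the constraint $v-u\le w$. There are five kinds of arcs.

- *Backward arcs* $E_i\to A_i$ and $D_i\to E_i$ have weight 0, and $A_{i+1}\to D_i$ has weight $-\gamma_{i,i+1}$.
- *Leg arcs* $D_i\to A_{i+1}$ have weight $\gamma_{i,i+1}$.
- *Waiting arcs* $A_i\to D_i$ have weight $\omega_i$.
- *Ride arcs* $E_i\to E_j$ have weight $\delta_{i,j}$.
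- *Window arcs* $o\to E_i$ and $E_i\to o'$ have weights $\beta_i$ and $-\alpha_i$.

All paths are simple. We often use that **a path can move to the left only by one vertex at a time**. For admissible $R$ we put
$$U_R(v)=\operatorname{dist}(o,v),\qquad L_R(v)=-\operatorname{dist}(v,o').$$

**Proposition 1** *(Firat & Woeginger [9], using Atallah, Chen & Lee [2])*
*Consider a digraph on the vertices $0,\dots,N$ that consists of the arcs $i\to i-1$ of weight zero and of $O(N)$ arcs $i\to j$ with $i<j$ and non-negative weight. All distances from vertex 0 can be computed in $O(N)$ time.* □

**Lemma 2** *The sequence $R$ has a schedule if and only if it is admissible and no path from $o$ to $o'$ has negative weight. For admissible $R$, all values of $U_R$ and $L_R$ can be computed in linear time.*

*Proof.* Admissibility is clearly necessary. Give the three vertices of event $i$ the potential $\Gamma(1,i)$. Then backward arcs and leg arcs have reduced weight 0, waiting arcs $\omega_i$, and ride arcs $\sigma_{i,j}$. So for admissible $R$ there is no negative cycle.

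A schedule exists exactly if identifying $o$ with $o'$ creates no negative cycle, which gives the first claim. After adding a large constant to the window arcs, we obtain $U_R$ from Proposition 1, and $L_R$ from its mirror image. □

An insertion removes a leg arc, so it relaxes some constraints while it tightens others. The following bounds survive.

**Lemma 3** *Let $R'$ arise from an admissible sequence $R$ by inserting events, and let $v$ be a vertex of $G(R)$. If all new events lie to the right of $v$, then every schedule of $R'$ has $v\le U_R(v)$. If they all lie to the left of $v$, then every schedule of $R'$ has $v\ge L_R(v)$.*

*Proof.* By the triangle inequality, a schedule of $R'$ satisfies all constraints of $G(R)$ except possibly the leg arcs of subdivided legs. A path from $o$ to $v$ uses no leg arc $D_i\to A_{i+1}$ with $D_i$ at or to the right of $v$, as it would have to come back through $D_i$. Summing the constraints along a shortest path gives the first claim. The second is symmetric. □

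From now on the given route $R$ is admissible and respects the capacity, since otherwise no insertion is feasible. In particular, at most $Q$ items are on board on any leg.

We write $R_p$ for the sequence with only $+$ inserted, $R^q$ for the one with only $-$ inserted, and $R_p^q$ for the route with both. We abbreviate
$$U=U_R,\qquad L=L_R,\qquad U_p=U_{R_p},\qquad L^q=L_{R^q}.$$
The two single insertions increase the riding time by $\Delta_p$ and $\Delta^q$. For $p<q$, the insertion $(p,q)$ costs $\Delta_p+\Delta^q$.

## 3 Separating the pickup from the delivery

Let $p<k\le q$. We cut $G(R_p^q)$ directly after $D_k$, so that $+$ is on the left side and $-$ on the right side. An arc from the left side to the right side is *crossing*.

Let $C$ be the set of old pairs $(i,j)$ with $i\le p$ and $q<j$. These items stay on board during the entire ride of the new item. The route $R_p^q$ is admissible if and only if $R_p$ and $R^q$ are admissible and
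$$\Delta_p+\Delta^q\le\min_{(i,j)\in C}\sigma_{i,j},\qquad\quad \Gamma(+,k)+\Gamma(k,-)\le\delta_{+,-}.\tag{1}$$
We define
$$\alpha^*=\max\Big\{\alpha_+,\ \max_{i\le p}\big(\alpha_i+\Gamma(i,+)\big),\ \max_{(i,j)\in C}\big(L(E_j)-\delta_{i,j}+\Gamma(i,+)\big)\Big\},$$
$$\beta^*=\min\Big\{\beta_-,\ \min_{j>q}\big(\beta_j-\Gamma(-,j)\big),\ \min_{(i,j)\in C}\big(U(E_i)+\delta_{i,j}-\Gamma(-,j)\big)\Big\}.$$
Note that $\alpha^*$ depends only on $p$ and $C$, and $\beta^*$ only on $q$ and $C$.

**Lemma 4** *Let $p<k\le q$, and let $R_p^q$ be admissible. Then $R_p^q$ has a schedule if and only if*
$$U_p(u)+w\ \ge\ L^q(v)\qquad\text{for every crossing arc }u\to v\text{ of weight }w,\tag{2}$$
$$\alpha^*+\Gamma(+,k)+\Gamma(k,-)\ \le\ \beta^*.\tag{3}$$

*Proof.* Consider a schedule of $R_p^q$. For a crossing arc, Lemma 3 gives $u\le U_p(u)$ and $v\ge L^q(v)$, and (2) follows. For $(i,j)\in C$, Lemma 3 gives $E_i\le U(E_i)$ and $E_j\ge L(E_j)$. Hence $E_+\ge\alpha^*$ and $E_-\le\beta^*$, and (3) follows.

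Conversely, assume (2) and (3), and consider a path $P$ from $o$ to $o'$ in $G(R_p^q)$. By Lemma 2 it suffices to show that $P$ has non-negative weight.

*Case 1: On $P$, no vertex of event $-$ precedes a vertex of event $+$.* Take the last vertex of $+$ on $P$, or $o$ if there is none. Take the first vertex of $-$ on $P$, or $o'$ if there is none. Between these two vertices $P$ uses a crossing arc $u\to v$, say of weight $w$.

The part of $P$ up to $u$ avoids event $-$, and hence is a path in $G(R_p)$. The part from $v$ onwards avoids event $+$, and hence is a path in $G(R^q)$. So $P$ has weight at least $U_p(u)+w-L^q(v)\ge0$.

*Case 2: Some vertex of event $-$ precedes a vertex of event $+$.* Then $P$ uses all backward arcs from $A_-$ to $D_+$. As $P$ is simple, it uses them consecutively. Let the maximal run of backward arcs that contains them lead from $y$ to $z$.

The arc by which $P$ enters $y$ is not a backward arc, and its tail is not on the run. So its tail lies to the left of $z$, and the arc jumps over event $k$. It is therefore a window arc or a ride arc, and $y$ is a service vertex $E_j$. Symmetrically, $z$ is a service vertex. Thus the run passes through $E_-$ and $E_+$, and its section between them has weight $-\Gamma(+,k)-\Gamma(k,-)$.

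We claim that the part of $P$ up to $E_-$ has weight at least $\beta^*$. If $y$ is entered from $o$, this weight is $\beta_j-\Gamma(-,j)$, and the claim holds. Otherwise $y$ is entered by a ride arc from a vertex $E_i$ to the left of $z$, and so $(i,j)\in C$. Before reaching $E_i$, the path visits no vertex of the run. It also visits no vertex to the right of $y$, since it would have to return through $y$. So this initial part is a path in $G(R)$ and has weight at least $U(E_i)$. The weight up to $E_-$ is then at least $U(E_i)+\delta_{i,j}-\Gamma(-,j)\ge\beta^*$.

Symmetrically, the part of $P$ from $E_+$ onwards has weight at least $-\alpha^*$. By (3), the total weight is non-negative. □

## 4 A quadratic time algorithm

We need a routine from the folklore, whose proof we include.

**Lemma 5** *Given $O(n)$ weighted intervals with integer endpoints in $[1,n]$, one can find in $O(n)$ time, for every integer $q\in[1,n]$, the smallest weight of an interval that contains $q$.*

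*Proof.* Cut $[1,n]$ into blocks of length $\lceil\frac12\log_2 n\rceil$. An interval that meets several blocks splits into a suffix of a block, a run of whole blocks, and a prefix of a block. Suffixes and prefixes are handled by running minima. Every run is the union of two runs whose number of blocks is a power of two. There are $O(n)$ runs of this kind, and we push their weights down to their halves, longest runs first.

For the intervals inside one block we sweep from left to right. We discard an active interval if another active one ends no earlier and weighs no more. The weights of the remaining intervals increase with their right endpoints, so the first one is the lightest. We store the set of these endpoints in one word, and find the neighbors of a new interval by table lookup. Every interval is inserted and removed at most once. □

**Theorem 6** *For arbitrary capacity, all feasible insertions can be listed in $O(n^2)$ time.*

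*Proof.* We test the insertions with $p=q$ one by one, using Lemma 2. We discard every $p$ for which $R_p$ is not admissible, and every $q$ for which $R^q$ is not admissible. For the others we compute $U_p$ and $L^q$. All this takes $O(n^2)$ time.

For $p<q$ we apply Lemma 4 with $k=q$. We first show that for $j>q$
$$L^q(E_j)=\max\{L(E_j),\ L^q(D_-)+\Gamma(-,j)\}.\tag{4}$$
A path from $E_j$ to $o'$ in $G(R^q)$ either avoids event $-$ and lies in $G(R)$, or it passes through $D_-$. In the second case its part up to $D_-$ has weight at least $-\Gamma(-,j)$, as reduced weights are non-negative. This shows "$\le$".

For "$\ge$", the backward arcs from $E_j$ to $D_-$ account for the second term. For the first term, note that a path from $E_j$ in $G(R)$ does not use the leg arc of leg $q$. If it uses the backward arc of that leg, we replace this arc by the backward arcs through $-$, which does not increase the weight. This proves (4).

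Now fix $p$, and associate with every old pair $(i,j)$ the interval $[i,j-1]$. For $j>q$, the value $\Gamma(-,j)$ equals the riding time $\Gamma(1,j)$ in $R$ plus a number that depends only on $q$. We apply Lemma 5 five times.

- For the pairs with $i\le p$ we use the weights $\sigma_{i,j}$, then $\delta_{i,j}-L(E_j)-\Gamma(i,+)$, and then $U(E_i)+\delta_{i,j}-\Gamma(1,j)$. This yields the three extrema over $C$ in (1), $\alpha^*$ and $\beta^*$, for all $q>p$.
- For all old pairs we use the weights $U_p(E_i)+\delta_{i,j}-L(E_j)$, and then $U_p(E_i)+\delta_{i,j}-\Gamma(1,j)$. By (4), this decides (2) for the old ride arcs, for all $q>p$.

The crossing leg arc and the new ride arc are checked directly. The crossing arcs into $o'$ and the capacity are checked by running minima as $q$ increases. The crossing arcs out of $o$ give a condition on $q$ alone, which we check once per $q$. The remaining terms of $\alpha^*$ and $\beta^*$ are computed once per $p$ and once per $q$. Altogether we spend $O(n)$ time for each position. □

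## 5 From insertion to dominance

An instance of *dominance search* consists of red and blue points in $\mathbb R^d$, each with a cost. We want a cheapest pair of a red point $r$ and a blue point $b$ with $r\ge b$ in every coordinate. The decision version asks whether such a pair exists.

To produce these points we use a standard technique for distances in graphs with small separators; compare Chaudhuri & Zaroliagis [8].

**Lemma 7** *After $O(Q^3n)$ preprocessing time, each of the following tasks takes $O(Q^3\log n)$ time.*

*(i) Given $p<k$ with $R_p$ admissible, compute $U_p$ at the tails of the crossing leg and ride arcs, and check (2) for all crossing arcs into $o'$.*

*(ii) Given $q\ge k$ with $R^q$ admissible, compute $L^q$ at the heads of the crossing leg and ride arcs, and check (2) for all crossing arcs out of $o$.*

*(iii) Given $p$, decide whether $R_p^p$ is feasible.*

*Proof.* For an interval $I$ of events of $R$, consider the subgraph induced by $o$, $o'$ and the vertices of these events. Its *portals* are $o$, $o'$, the first and the last vertex of $I$, and the service vertices of those events whose partner lies outside $I$. There are at most $2Q+4$ portals, and only portals meet arcs outside the subgraph. The *summary* of $I$ is the complete digraph on the portals, weighted with the distances in the subgraph.

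Two adjacent summaries are merged in $O(Q^3)$ time, by adding the $O(Q)$ arcs between the intervals and running the Floyd-Warshall algorithm. We store summaries in a balanced binary tree over the events. The summary of any interval is then obtained by $O(\log n)$ merges.

For (i), take the summaries of $[1,p]$, $[p+1,k]$ and $[k+1,m]$, the three vertices of $+$, and the $O(Q)$ remaining arcs. This graph has $O(Q)$ vertices, contains all the required tails, and preserves the distances of $G(R_p)$. Next, delete the arcs into $o'$ from the third summary. The distance from $o$ to $o'$ becomes the minimum of $U_p(E_i)-\alpha_i$ over the events $i$ on the left side, and we check that it is non-negative.

Task (ii) is symmetric. For (iii), check the load on leg $p$, join the summaries of $[1,p]$ and $[p+1,m]$ with the two new events, and apply Lemma 2. □

**Theorem 8** *The insertion problem reduces in $O(Q^3n\log^2n)$ time to instances of dominance search in dimension $Q+4$. Each instance has at most $m$ points, and together they have $O(Qn\log n)$ points.*

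*Proof.* Lemma 7(iii) handles $p=q$. For the other insertions we halve the range of positions recursively. A step of the recursion splits its range into the positions $p<k$ and the positions $q\ge k$, and treats all pairs $(p,q)$ from these two halves.

Let $K$ be the set of old pairs $(i,j)$ with $i\le k<j$. If the new item does not fit on leg $k$, there is nothing to do. Hence $|K|\le Q-1$. We discard a position $p$ if

- the new item does not fit on one of the legs $p,\dots,k$, or
- $R_p$ is not admissible, or
- (2) fails for an arc into $o'$.

We discard positions $q$ symmetrically.

Group the remaining positions $p$ by the set $\{(i,j)\in K: i\le p\}$, and the remaining positions $q$ by the set $\{(i,j)\in K: j>q\}$. These sets form two chains, so each side has at most $Q$ groups. Fix one group on each side. Then $C$ is fixed, since it is the intersection of the two sets.

By (1) and Lemma 4, the insertion $(p,q)$ is feasible if and only if it satisfies

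- the two inequalities (1),
- inequality (3),
- inequality (2) for the ride arcs of $K$, for the new ride arc, and for the leg arc out of $D_k$.

These are at most $Q+4$ inequalities. Each can be written as $r(p)\ge b(q)$, where $r$ depends only on $p$ and $b$ only on $q$. So $p$ becomes a red point of cost $\Delta_p$, and $q$ becomes a blue point of cost $\Delta^q$. Unused coordinates are set to zero.

Every position takes part in $O(\log n)$ steps, and in at most $Q$ instances per step. Its coordinates in one step are found in $O(Q^3\log n)$ time. This uses Lemma 7, together with precomputed prefix maxima and suffix minima for the window terms of $\alpha^*$ and $\beta^*$. □

**Proposition 9** *Consider dominance search with $N$ points in dimension $d$.*

*(i) (Bentley [4]) For fixed $d\ge2$ it can be solved in $O(N\log^{d-1}N)$ time.*

*(ii) (Monier [16]; see [5]) For every $\varepsilon>0$ it can be solved in $2^{O(d)}N^{1+\varepsilon}$ time.*

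*(iii) (Impagliazzo, Lovett, Paturi & Schneider [15]; Chan [7]) For every $c$ there is an $\varepsilon>0$ such that the decision version with $d\le c\log N$ can be solved in $O(N^{2-\varepsilon})$ time.* □

Part (iii) extends to costs, with a smaller $\varepsilon$. A bound on the cost of a pair is one more coordinate. We perform a binary search over the sums of a red cost and a blue cost, and select the sum of any given rank in $O(N\log N)$ time [10].

**Theorem 10** *A cheapest feasible insertion can be found*

*(i) in $O(n\log^{Q+4}n)$ time, for every fixed capacity $Q$;*

*(ii) in $2^{O(Q)}n^{1+\varepsilon}$ time, for every $\varepsilon>0$;*

*(iii) in $O(n^{2-\varepsilon})$ time if $Q\le c\log n$, where $\varepsilon>0$ depends only on $c$.*

*Proof.* Combine Theorem 8 with Proposition 9. In (iii), instances with $N\le\sqrt n$ points are solved by inspecting all pairs. The other instances have dimension $O(\log N)$. □

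## 6 From dominance to insertion

Fix a rational number $\rho>1$. In this section all locations lie on the real line, riding times are distances, and items have size 1. Every ride time bound is $\rho$ times the distance from pickup to delivery. The waiting bounds of all pickups and deliveries equal one number that exceeds the time horizon, so they play no role.

We start from $N$ red and $N$ blue points in $\mathbb R^d$. After scaling they lie in $[0,1]^d$. The route will have one gap for every point. Using a red gap forces one event to be early, and using a blue gap forces another event to be late. These two events are connected by $d$ chains of items, one for each coordinate.

**Stops and links.** A *stop* $(x,\tau)$ has a location $x$ and a nominal time $\tau$. Stops are visited in order of nominal time, and at every stop the pickups precede the deliveries. All events at the stop have the window $[\tau,\tau+1]$. The *delay* of an event is its service time minus $\tau$.

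The *allowance* of an item is its ride time bound minus the nominal time between its two stops. The *idle time* of a leg is the nominal time between its ends minus its length. A schedule then amounts to a choice of delays in $[0,1]$ with two properties:

- From the pickup to the delivery of an item, the delay rises by at most the allowance.
- Along a leg, the delay drops by at most the idle time.

A *link* of weight $w\in[0,1]$ joins two stops $(x,\tau)$ and $(x,\tau+t)$. It consists of the middle stop $\big(x+\frac{t+w}{2\rho},\ \tau+\frac t2\big)$, one item from the first stop to the middle stop, and one item from there to the second stop. Both items have allowance $w/2$.

An *errand* is an item between two stops of its own, which are one unit of distance and one unit of nominal time apart. Its allowance is $\rho-1>0$.

We use the parameters
$$\kappa=1-\tfrac1\rho,\qquad s=\lceil 7/\kappa\rceil,\qquad S=s^2,\qquad T=(d+2)s^3,$$
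$$J=NT,\qquad \ell=\tfrac{\rho+2}{\rho-1}J,\qquad X=(d+1)\ell,\qquad T_1=(N-1)T+\rho X-(\rho+1)J.$$

**Periods.** Every point gets a period of length $T$. The red periods have base location $x=0$ and start at times $0,T,\dots,(N-1)T$. The blue periods have base location $x=X$ and start at times $T_1,T_1+T,\dots,T_1+(N-1)T$. In the description of a period, times are relative to its start.

Every period has the stops $v_i=(x,iS)$ for $1\le i\le d$. A link of weight 0 joins $v_i$ to the stop $v_i$ of the next period of the same color, if there is one.

The period of a red point $r$ also contains:

- the stops $u_i=(x,iS-s)$ for $0\le i\le d$;
- links from $u_{i-1}$ to $u_i$ of weight 0, and from $u_i$ to $v_i$ of weight $r_i$, for $1\le i\le d$;
- an errand from $(x,5-s)$ to $(x+1,6-s)$.

The leg from $u_0$ to this errand is the *gate* of $r$.

The period of a blue point $b$ also contains:

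- the stops $z_i=(x,iS+s)$ for $1\le i\le d+1$;
- links from $v_i$ to $z_i$ of weight $1-b_i$, and from $z_i$ to $z_{i+1}$ of weight 0, for $1\le i\le d$;
- an errand from $(x+1,(d+1)S+s-6)$ to $(x,(d+1)S+s-5)$.

The leg from this errand to $z_{d+1}$ is the *gate* of $b$.

Every gate has length 0 and idle time 5. The dispatch is at $(0,-s-1)$. The *red phase* runs from the dispatch to the last red stop. The *blue phase* runs from the first blue stop to the last one, whose nominal time we call $T_2$.

**The transfer.** The chains must get from $0$ to $X$ in somewhat less than $\rho X$ time, so that the new item can meet its own ride time bound. We achieve this by picking up the next item of a chain at a location beyond the delivery of the previous one.

Let $t_i=(N-1)T+iS$ be the nominal time of $v_i$ in the last red period. For $1\le i\le d$ we add the stops
$$f_i=(i\ell+J,\ t_i+\rho i\ell-J),\qquad g_i=(i\ell,\ t_i+\rho i\ell).$$
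One item goes from $v_i$ in the last red period to $g_i$. Another goes from $f_i$ to $v_i$ in the first blue period. By the choice of $T_1$, both have allowance 0.

**Lemma 11** *The legs inside a stop, the legs of errands, and the legs from $f_i$ to $g_i$ have idle time 0. All other legs have idle time at least 1.*

*Proof.* The first claim is immediate, and gates and the first leg clearly satisfy the second. For the other legs we use $s\ge7$, $\kappa s\ge7$, $\kappa S\ge7s$ and $\kappa T\ge7(d+2)S$.

A link of duration $s$ is not interrupted by other stops. Its two legs have idle time at least $(\kappa s-1)/2\ge3$.

Consider the middle stop of a link of duration $S$. Its two neighbors in time are within distance 1 of the base and within time $s$ of the ends of the link. So the two adjacent legs have idle time at least $\kappa S/2-s-1\ge1$.

The $d$ middle stops between two periods have the same location and follow each other at intervals of $S$. All other stops of a period have relative times in $[-S,(d+2)S]$, and the first and the last of them are at the base. So the legs to and from these middle stops have idle time at least $\kappa T/2-(d+1)S\ge1$.

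The transfer visits $f_1,g_1,\dots,f_d,g_d$ in this order. Since $(\rho-1)\ell=(\rho+2)J$, the leg into $f_1$ has idle time $\rho J-(d-1)S$. The leg from $g_i$ to $f_{i+1}$ has idle time $\rho J+S$. The leg out of $g_d$ has idle time $J-(d-1)S$. All three values exceed 1. □

**Padding.** Suppose that a leg in the red or blue phase, other than a gate, starts at $(x,\tau)$ and has idle time at least 4. We then add an errand from $(x,\tau+1)$ to $(x+1,\tau+2)$. This creates legs of idle times 1 and 0, and the idle time of the remaining leg is smaller by between 1 and 3. We repeat this as long as possible.

Lemma 11 remains true, and within the two phases only gates have idle time 4 or more. No stop of a phase lies to the left of its base. Each phase lasts $O(NT)$ time and the errands are disjoint in time, so the route has $n=O(Nd)$ requests. It has a schedule in which all delays are zero.

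Between two stops, at most $d+2$ items other than errands are on board. An errand adds one item. A stop has one pickup at most, except for stops $u_i$ and $v_i$ with two pickups, which are reached with at most $d+1$ items. So the load never exceeds $d+3$, and we put $Q=d+4$.

**The new request.** The pickup is at location $-3$ and has the window $[-s,(N-1)T]$. The delivery is at location $X-3$ and has the window $[T_1+2S,T_2]$. The ride time bound $\rho X$ follows from these windows, because
$$T_2+s\ \le\ T_1+NT+s\ \le\ \rho X+2NT-(\rho+1)J\ \le\ \rho X.$$

**Lemma 12** *A feasible insertion exists if and only if $r\ge b$ for some red point $r$ and some blue point $b$.*

*Proof.* Let $H$ be the following digraph on the stops. Every old item other than an errand gives an arc whose weight is its allowance. In addition there are the arcs $g_i\to f_i$ of weight 0. From the stop $u_0$ of a red point $r$ to the stop $z_{d+1}$ of a blue point $b$ there are exactly $d$ paths in $H$. The $i$th path runs through stops $v_i$ and has weight $r_i+1-b_i$.

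Consider a feasible insertion and a schedule for it. The windows force $+$ onto a leg of the red phase and $-$ onto a leg of the blue phase. In particular, $-$ cannot follow the last event, since its window closes at $T_2$. On each of these legs the detour is at least 6, so the delay rises by at least 6 minus the idle time. Hence the two legs are gates, say of $r$ and of $b$. The only event at the stop $u_0$ of $r$ has delay 0, and the only event at the stop $z_{d+1}$ of $b$ has delay 1.

Along a path in $H$, each item is picked up before the previous one is delivered, with no idle time in between. So the delay of this pickup is at most the delay of that delivery. It follows that the delay rises along the path by at most its weight. Therefore $1\le r_i+1-b_i$ for all $i$, that is, $r\ge b$.

Conversely, let $r\ge b$, and insert $+$ and $-$ into the gates of $r$ and $b$. Let $u_0$ be the stop in the period of $r$. Give all events at a stop $v$ the delay $\min\{1,\operatorname{dist}_H(u_0,v)\}$, where unreachable stops have infinite distance. As the only exception, the errand at the gate of $b$ gets delay 0 at both ends.

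These delays respect all allowances. Both ends of every leg of idle time 0 have the same delay, and legs of idle time at least 1 impose no constraint. The gate of $r$ leads from delay 0 to delay 1. So does the gate of $b$, because $\min_i(r_i+1-b_i)\ge1$. Both gates thus leave the 6 time units needed for the detour, and the new events fall into their windows. The load is at most $Q$. □

**Theorem 13** *Fix a rational $\rho>1$. The decision version of dominance search with $N$ points in dimension $d$ reduces in $O(Nd)$ time to deciding whether a feasible insertion exists, with $n=O(Nd)$ requests and capacity $Q=d+4$. The given route is feasible, all locations lie on a line, all items have size 1, and the waiting bounds are never binding. Every ride time bound is $\rho$ times the direct distance.* □

The *Orthogonal Vectors hypothesis* states that for every $\varepsilon>0$ there is a $c$ such that no $O(N^{2-\varepsilon})$ time algorithm decides whether two sets of $N$ vectors in $\{0,1\}^{c\log N}$ contain an orthogonal pair. It follows from the Strong Exponential Time Hypothesis (Williams [20]).

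**Corollary 14** *Consider the problem of deciding whether a feasible insertion exists, restricted to instances as in Theorem 13.*

*(i) Under the Orthogonal Vectors hypothesis, for every $\varepsilon>0$ there is a $c$ such that the problem with $Q\le c\log n$ cannot be solved in $O(n^{2-\varepsilon})$ time. In particular, it cannot be solved in $2^{o(Q)}n^{2-\varepsilon}$ time.*

*(ii) For $Q=6$, the problem requires $\Omega(n\log n)$ time in the algebraic computation tree model.*

*Proof.* Two 0-1 vectors $a$ and $b$ are orthogonal if and only if $\mathbf 1-a\ge b$. For such input, all numbers in the construction can be scaled to integers of polynomial size. This gives (i).

For (ii), note that $(x,1-x)\ge(y,1-y)$ holds if and only if $x=y$. Deciding whether two sets of $N$ real numbers are disjoint requires $\Omega(N\log N)$ time (Ben-Or [3]). □

Thus, under the hypothesis, the exponent in Theorem 6 is optimal. The factor $2^{O(Q)}$ in Theorem 10(ii) cannot be replaced by $2^{o(Q)}$, and the $\varepsilon$ in Theorem 10(iii) must tend to zero as $c$ grows.

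## 7 Final remarks

Once a feasible insertion is known, the distances from $o$ in $G(R_p^q)$ form a schedule, and Lemma 2 computes it in linear time. Theorem 10 holds for any cost that, for $p<q$, is the sum of a given term in $p$ and a given term in $q$.

If waiting bounds may bind and the given route may be infeasible, then the range of linear time can be located exactly. For $Q=1$ every feasible insertion has $p=q$. Merging the summaries of all prefixes and all suffixes then gives an $O(n)$ algorithm.

For $Q=2$, algebraic computation trees already need $\Omega(n\log n)$ time. Take numbers $x_i,y_j\in(0,\frac12)$ and dispatch the vehicle at time 0 from location 2. Let it fetch one item at a time from the locations $x_i$ and $1-y_j$ and bring it to location 2. Forbid all waiting, and fix the last event at a time two units larger than the total riding time. Make all other windows and all ride time bounds generous. A new request with both events at location 0 then fits if and only if $2x_i+2(1-y_j)=2$ for some $i$ and $j$, that is, if and only if the two sets intersect.

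The bound in Theorem 10(i) is an asymptotic statement, and we make no claim that it beats the quadratic algorithm on routes of practical length. It remains open to close the gap between the dimensions $Q-4$ and $Q+4$.
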